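\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Wp}{\mathcal W}
\newcommand{\bL}{\mathbf L}
\newcommand{\bZ}{\mathbf Z}

\title{Sharp time-uniform error bounds in heavy traffic for a queue with Poisson ON/OFF long-range dependent sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single server receives packets from $N$ independent Poisson ON/OFF sources. Dai proved that, on bounded intervals of scaled time, its queue length and workload converge to a reflecting Gaussian process in the square-root regime, and to a reflecting fractional Brownian motion in the fast growth regime. We bound the Gaussian approximation error under one heavy traffic condition that contains both regimes. If packet sizes have an exponential moment, the unscaled queue length and workload are each within $C(R+\log N)$ of a reflecting Gaussian process built from the exact covariance of the sources, where $R$ is the time scale. The bound holds in every Wasserstein distance of finite order, on windows of length proportional to $R$, uniformly in the position of the window and in steady state. In the square-root regime the scaled error has exact order $N^{-1/2}\log N$, and the ON- and OFF-periods need only a moment of order greater than one. In the fast growth regime, if one period distribution has a dominant tail, the order $R+\log N$ is exact for the workload taken together with the idle time. When packet sizes have only a finite variance, both of Dai's limit theorems still hold uniformly in time and in steady state.
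\end{abstract}

\section{Introduction}

Superposing ON/OFF sources with heavy-tailed periods is a standard way to model long-range dependence in network traffic (Taqqu {\em et al.}~\cite{TWS}). Dai~\cite{Dai} studied a FIFO queue fed by $N$ such sources, each of which emits a Poisson stream of packets of general size while it is ON. Let $\delta$ be the spare capacity of the server. If $\delta=\theta\sqrt N$ and the periods have densities that are bounded near zero, his first theorem gives a reflecting Gaussian limit for the queue length and the workload. If time is also scaled by a factor $R\to\infty$ and $N$ grows fast enough, his second theorem gives a reflecting fractional Brownian motion (FBM). Both results concern bounded intervals of scaled time, and neither has an error bound.

Related work goes in three directions. The scaling limits of the input at the various growth rates were found by Mikosch {\em et al.}~\cite{MRRS} and Dombry and Kaj~\cite{DK}, and extended by Leipus {\em et al.}~\cite{LPS}. For fluid queues, convergence in steady state was established by D\c ebicki and Palmowski~\cite{DP} and D\c ebicki and Mandjes~\cite{DM}. These are qualitative results. Error bounds are available from strong approximation theory: Kurtz~\cite{Kurtz} covers many Markovian sources on a bounded interval, Bashtova and Shashkin~\cite{BS} cover one light-tailed regenerative source on a long interval, and Chakraborty and Honnappa~\cite{CH} treat queues with a finite population of customers. We know of no earlier sharp bound for many non-Markovian ON/OFF sources, in particular when $N$ and $R$ grow together.

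The queue has size of order $\delta R$. Assuming that packet sizes have an exponential moment, we show that it differs from a reflecting Gaussian process by $O(R+\log N)$, at all times and in steady state (Theorem~\ref{t:main}). For Dai's first theorem this gives the exact rate $N^{-1/2}\log N$ and removes the assumptions on densities (Theorem~\ref{t:gauss}). For his second theorem it gives convergence uniformly in time, with all moments. The order $R+\log N$ is then exact for the pair formed by workload and idle time, provided that one tail dominates (Theorem~\ref{t:fbm}). In this second regime the error bound refers to the Gaussian process with the exact covariance of the sources; we claim no rate for the further passage to FBM. Convergence in distribution, uniformly in time, needs only a finite variance of packet sizes.

The main step is a coupling of the total ON time with a Gaussian process whose error is $O(R)$, with no logarithm (Lemma~\ref{l:sources}). We first write the ON time as a linear function of sequential empirical processes, in the manner of Krichagina and Puhalskii~\cite{KP} and Reed~\cite{Reed}. We then show that the dependent starting times of the periods can be replaced by Poisson times. Finally we use the two-parameter dyadic construction of Koml\'os, Major and Tusn\'ady~\cite{KMT} (see Castelle and Laurent-Bonvalot~\cite{CLB}), and estimate its error by a Haar expansion, as Rio~\cite{Rio} and Cattaneo and Yu~\cite{CY} do for other dyadic schemes. For our kernel the contributions of the dyadic levels are summable. This is why the logarithms in those papers do not appear, and why this step needs no regularity of the period distributions.

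We write $|f|_t=\sup_{0\le u\le t}|f(u)|$ and $\|\cdot\|_p$ for the $L^p(P)$ norm. The tail of a distribution $F$ is $\bar F$, convolution is $*$, and $\iota$ is the unit mass at $0$. The relation $a\asymp a'$ means that $a/a'$ stays between two positive constants.

Section~\ref{s:model} describes the model, Section~\ref{s:thm} states the theorems, and Section~\ref{s:proof} proves them.

\section{Queueing model formulation}\label{s:model}

Let $\xi_1,\xi_2$ be independent positive random variables with distributions $F_1,F_2$ and finite means $m_1,m_2$. They are the generic lengths of an ON-period (type 1) and an OFF-period (type 2). Put $m=m_1+m_2$ and $\gamma=m_1/m$. The sources are independent stationary alternating renewal processes $W_1,\dots,W_N$, where $N\ge2$ and $W_n(t)=1$ means that source $n$ is ON. Set
\[
T_n(t)=\int_0^tW_n(u)\,du,\qquad W^N=\sum_{n=1}^NW_n,\qquad T^N=\sum_{n=1}^NT_n,\qquad \hat T(t)=T^N(t)-\gamma Nt .
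\]
A source that is ON emits packets at Poisson rate $\lambda$. The arrival process can therefore be written as $A^N=\bar A\circ T^N$, where $\bar A$ is an independent Poisson process of rate $\lambda$ (\cite[Lemma 4.1]{Dai}). The packet sizes $v(1),v(2),\dots$ are independent of the arrivals. They are i.i.d.\ copies of a positive variable $v$ with mean $1$ and variance $\sigma_v^2<\infty$.

The server is FIFO and work-conserving, starts empty, and has rate
\[
\mu=N\lambda\gamma+\delta,\qquad \delta>0 .
\]
Let $Q^N(t)$ be the number of packets present, $L^N(t)$ the time needed to clear them, and $I^N(t)$ the idle time in $[0,t]$ multiplied by $\mu$. Then
\[
\mu L^N=X_L+I^N,\qquad X_L(t)=\sum_{k\le A^N(t)}v(k)-\mu t,\qquad I^N(t)=-\inf_{0\le u\le t}X_L(u).
\]

Let $\tilde T$ be a continuous centered Gaussian process with the same covariance as $T_1$, and let $B$ be an independent standard Brownian motion. The Gaussian queue is $Z^N=G^N+\tilde I^N$, where
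\begin{equation}\label{e:G}
G^N(t)=\sqrt N\Big(\lambda\tilde T(t)+\sqrt{\lambda\gamma(1+\sigma_v^2)}\,B(t)\Big)-\delta t,\qquad
\tilde I^N(t)=-\inf_{0\le u\le t}G^N(u).
\end{equation}

Fix $b\ge1$. Given a time scale $R\ge1$ and $s\ge0$, we denote by $Y_s$ the path $Y(s+t)$, $0\le t\le bR$, of a process $Y$. We also put
\[
\bL^N_s=\big(\mu L^N_s,\ I^N_s-I^N(s)\big),\qquad \bZ^N_s=\big(Z^N_s,\ \tilde I^N_s-\tilde I^N(s)\big).
\]
The value $s=\infty$ refers to the steady state, that is, to the system started at time $-\infty$ and observed on $[0,bR]$. For random paths $Y,Z$ on this interval and $1\le p<\infty$, let
\[
\Wp_p(Y,Z)=\inf\big\|\,|Y-Z|_{bR}\big\|_p ,
\]
where the infimum is over all couplings and $\mathbb R^2$ carries the maximum norm.

\section{Heavy traffic limit theorems}\label{s:thm}

The period distributions enter through the function
\[
h=h_1+h_2,\qquad h_i(t)=E\big[\xi_i\min(\xi_i/t,1)\big].
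\]
Fix $\beta\in(0,1)$ and $\Theta\ge1$.

\begin{condition}[heavy traffic condition]\label{c:ht}
The parameters satisfy $R\ge1$, $\delta\ge\Theta$,
\begin{equation}\label{e:ht}
\delta^2R^\beta\le\Theta N,\qquad Nh(xR)\le\Theta\,\delta^2x^{-\beta}\quad\text{for all }x\ge1 .
\end{equation}
Moreover, either $R=1$ or $F_1*F_2$ has a nonzero absolutely continuous component.
\end{condition}

Constants may depend on $F_1,F_2,\lambda$, the law of $v$, and fixed parameters such as $\beta,\Theta,b,p$. They never depend on $N,\delta,R$ or $s$.

\begin{theorem}\label{t:main}
Assume Condition~\ref{c:ht}.

{\rm(a)} Suppose that $Ee^{\kappa v}<\infty$ for some $\kappa>0$. For each $p\ge1$ there are $C$ and $\delta_0$ such that, for $\delta\ge\delta_0$ and all $s\in[0,\infty]$,
\[
\Wp_p(Q^N_s,Z^N_s)+\Wp_p(\bL^N_s,\bZ^N_s)\le C(R+\log N).
\]

{\rm(b)} Suppose that $Ev^q<\infty$ for some $q\ge2$. Along any sequence of parameters with $N\to\infty$ and arbitrary $s\in[0,\infty]$, each of the pairs $(Q^N_s,Z^N_s)$ and $(\bL^N_s,\bZ^N_s)$ can be coupled with uniform error $O_P(R)+o_P((NR)^{1/q})$.
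\end{theorem}

\begin{remark}
The two pairs are coupled separately. Some restriction $\delta\ge\delta_0(p)$ is to be expected, since queues with regularly varying ON-periods have power tails in steady state~\cite{ZBM}.
\end{remark}

\subsection{Reflecting Gaussian process as the limit}

Take $R=1$ and $\delta=\theta\sqrt N$ with $\theta>0$. The law of $\tilde Q=Z^N/\sqrt N$ does not depend on $N$, and $\tilde Q$ is the limit process of \cite[Theorem 3.1]{Dai}.

\begin{theorem}\label{t:gauss}
Suppose that $\xi_1$ and $\xi_2$ have a finite moment of some order greater than one. Let $Y^N$ be either $Q^N$ or $\mu L^N$.

{\rm(a)} If $v$ has an exponential moment, then for each $p\ge1$ there are $c,C>0$ and $N_0$ such that
\[
c\,\frac{\log N}{\sqrt N}\le\Wp_p\Big(\frac{Y^N_s}{\sqrt N},\tilde Q_s\Big)\le C\,\frac{\log N}{\sqrt N}
\qquad\text{for all }N\ge N_0,\ s\in[0,\infty].
\]

{\rm(b)} If $Ev^q<\infty$ with $q\ge2$, then for any $s=s(N)\in[0,\infty]$ the paths $Y^N_s/\sqrt N$ and $\tilde Q_s$ can be coupled with uniform error $o_P(N^{1/q-1/2})$.
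\end{theorem}

\begin{remark}
The convergence in \cite[Theorem 3.1]{Dai} is the case $q=2$, $s=0$ of part (b), and no densities are needed here. Part (a) implies $EQ^N(t)=\sqrt N\,E\tilde Q(t)+O(\log N)$ uniformly in $t\in[0,\infty]$.
\end{remark}

\subsection{Reflecting fractional Brownian motion as the limit}\label{s:fbm}

We now adopt the setting of \cite[Theorem 3.2]{Dai}. Each $F_i$ has a density, and has either a finite variance or a regularly varying tail of index in $(-2,-1)$. At least one tail is of the second kind, and $\bar F_1/\bar F_2$ has a limit in $[0,\infty]$. Write the heavier tail as $x^{-\alpha}\ell(x)$ with $\ell$ slowly varying, and let $H=(3-\alpha)/2$. By \cite{TWS}, there is a constant $\pi>0$ such that
\begin{equation}\label{e:tws}
\Var T_1(t)\sim\pi^2t^{2H}\ell(t)\qquad(t\to\infty).
\end{equation}
Let $R\to\infty$, $N=N(R)$, and
\[
d_R=\big(NR^{3-\alpha}\ell(R)\big)^{1/2},\qquad\delta=\theta d_R/R .
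\]
The fast growth condition of \cite{Dai,MRRS} says precisely that $\delta\to\infty$. Let $\tilde Q_H$ be the reflection at zero of $\lambda\pi B_H(t)-\theta t$, where $B_H$ is a standard FBM.

\begin{theorem}\label{t:fbm}
In this setting, suppose that $\delta\to\infty$. Let $Y^N$ be either $Q^N$ or $\mu L^N$.

{\rm(a)} For any $s=s(R)\in[0,\infty]$ there are couplings under which
\[
\sup_{0\le t\le b}\Big|\frac{Y^N(R(s+t))}{d_R}-\tilde Q_H(s+t)\Big|\to0
\]
in probability. If $v$ has an exponential moment, then for each $p\ge1$ there are couplings under which this holds in $L^p$.

{\rm(b)} Suppose that $v$ has an exponential moment, and let $p\ge1$. For large $R$ and all $s\in[0,\infty]$,
\[
c\log N\le\Wp_p(Y^N_s,Z^N_s)\le C(R+\log N).
\]
If moreover $\bar F_1/\bar F_2$ tends to $0$ or to $\infty$, then, uniformly in $s\in[0,\infty]$,
\[
\Wp_p\Big(\frac{\bL^N_s}{d_R},\frac{\bZ^N_s}{d_R}\Big)\asymp\frac1\delta\Big(1+\frac{\log N}R\Big).
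\]
\end{theorem}

\begin{remark}
Taking $s=0$ in (a) recovers \cite[Theorem 3.2]{Dai}. Taking $s=\infty$ shows that the stationary queue length, divided by $d_R$, converges in law to $\sup_{t\ge0}(\lambda\pi B_H(t)-\theta t)$. All moments converge if $v$ has an exponential moment.
\end{remark}

\section{Proof of main theorems}\label{s:proof}

Condition~\ref{c:ht} is assumed in all the lemmas. Cases (a) and (b) refer to the hypotheses of Theorem~\ref{t:main}. The letter $K$ ranges over $1,2,4,\dots$, and constants do not depend on it. It suffices to prove each $L^p$ bound for large $p$. Since $th(t)$ is nondecreasing, Condition~\ref{c:ht} gives
\begin{equation}\label{e:basic}
N\le C\delta^2R,\qquad\delta\le N,\qquad\mu\le CN .
\end{equation}

We use four known tools.

\smallskip\noindent
{\bf (T1) Kolmogorov's inequality.} Let $Y$ be continuous on $[0,1]$, or defined on a dyadic grid of $[0,1]$, with $Y(0)=0$. If $\|Y(t)-Y(t')\|_p\le A|t-t'|^a$ and $ap>1$, then $\|\sup|Y|\|_p\le C_{a,p}A$.

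\smallskip\noindent
{\bf (T2) The Burkholder--Rosenthal inequality}~\cite{Burk}. For martingale differences $\zeta_k$ and $p\ge2$,
\[
\Big\|\sum_k\zeta_k\Big\|_p\le C_p\Big(\Big\|\sum_kE[\zeta_k^2\mid\mathcal F_{k-1}]\Big\|_{p/2}^{1/2}+\big\|\sup_k|\zeta_k|\big\|_p\Big)\le2C_p\Big(\sum_k\|\zeta_k\|_p^2\Big)^{1/2}.
\]

\smallskip\noindent
{\bf (T3) Quantile coupling.} Let $X$ have distribution function $F$, and let $U$ be an independent uniform variable. The {\em normal score} $Z=\Phi^{-1}((1-U)F(X-)+UF(X))$ is standard normal, and $(X,Z)$ is an optimal coupling in every $L^p$. Bobkov~\cite{Bobkov} proved that a sum of independent centered variables $X_k$ with total variance one is within $C_p(\sum_kE|X_k|^{p+2})^{1/p}$ of the standard normal law in the Wasserstein distance of order $p$. Hence, if $X$ is a sum of independent Bernoulli variables,
\begin{equation}\label{e:quant}
\big\|X-EX-\sqrt{\Var X}\,Z\big\|_p\le C_p .
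\end{equation}
This covers binomial and hypergeometric laws, since the latter are also laws of such sums (see \cite{Pitman}). For binomial or Poisson $X$ we also have
\begin{equation}\label{e:sqrt}
\big\|\sqrt X-\sqrt{EX}\big\|_p\le C_p .
\end{equation}
This is clear if $EX\le1$, and otherwise follows from $|\sqrt X-\sqrt{EX}|\le|X-EX|/\sqrt{EX}$.

\smallskip\noindent
{\bf (T4) One-dimensional strong approximation.} Let $S$ be a stationary renewal counting process with gaps distributed as $v$. Let $V$ be $\bar A$, $\sum_{k\le\bar A(\cdot)}v(k)$ or $S$, and put $\hat V=V-EV$. There is a Brownian motion $B_V$, with variance rate $\lambda$, $\lambda(1+\sigma_v^2)$ or $\sigma_v^2$ respectively, with the following properties. In case (a),
\[
P\big(|\hat V-B_V|_n>C\log n+x\big)\le Ce^{-x/C}\qquad(n\ge2,\ x\ge0).
\]
In case (b) with $q>2$, $|\hat V-B_V|_n=o(n^{1/q})$ a.s. These results are from \cite{KMT,Major} for the first two processes, by monotonicity between integer times, and from \cite{CHS} for renewal processes. During the initial delay of $S$ we run an independent piece of Brownian motion, which adds an error not depending on $n$. For $q=2$, the functional central limit theorem and Skorohod's representation give couplings, depending on $n$, with $|\hat V-B_V|_{Kn}=o_P(\sqrt n)$ for every $K$.

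In addition, for $n\ge1$,
\begin{equation}\label{e:Vmax}
\big\|\,|\hat V|_n\big\|_p\le C\sqrt n\quad\text{for all $p$ in case (a), and for $p=1$ in case (b).}
\end{equation}
In case (a) this follows from the coupling. In case (b) it follows from Doob's inequality. For $S$ one also uses Wald's identity and the bound $|\hat S|_n\le c_0+1+\max_{j\le S(n)}|\sum_{k\le j}(w_k-1)|$, where $c_0$ is the delay and the $w_k$ are the gaps.

\subsection{Gaussian coupling of the sources}

Let $M_{i,n}(t)$ be the number of periods of type $i$ that source $n$ begins in $(0,t]$, and let $M_i=\sum_nM_{i,n}$. Then $EM_{i,n}(t)=t/m$, and Chernoff's bound gives
\begin{equation}\label{e:count}
P(M_{i,n}(t)>k)\le e^t\big(Ee^{-\xi_1-\xi_2}\big)^k .
\end{equation}

\begin{lemma}\label{l:var}
The variances of $T_1(t)$ and $M_{i,1}(t)$ are at most $Ct$ for $t\le1$, and at most $Ct^2h(t)$ for $t\ge1$. Consequently
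\begin{equation}\label{e:var}
\Var T^N(yR)+\Var M_i(yR)\le C\delta^2R^2\max(y,y^{2-\beta})\qquad(y\ge0).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may take $i=1$. Put $\nu=M_{1,1}(t)$. For $t\le1$ we have $T_1(t)\le t$, and regeneration at the first ON start gives $E\nu^2\le CP(\nu\ge1)\le Ct$.

Let $t\ge1$, and let $\rho(u)$ be the time from $u$ to the next ON start. With $\xi=\xi_1+\xi_2$, stationarity gives
\[
E(\rho(u)\wedge t)^2\le m^{-1}E[\xi(\xi\wedge t)^2]\le Ct^2h(t).
\]
Let $\Sigma_j$ be the sum of the lengths of the type $j$ periods, each truncated at $t$, over the $\nu$ cycles begun in $(0,t]$. Both $|T_1(t)-\Sigma_1|$ and $|t-T_1(t)-\Sigma_2|$ are at most $\rho(0)\wedge t+\rho(t)\wedge t$. Since $\nu$ is a stopping time for the cycles, Wald's identity gives
\[
E\big(\Sigma_j-\nu E(\xi_j\wedge t)\big)^2\le(t/m)E(\xi_j\wedge t)^2\le Ct^2h(t).
\]
Also $\|\nu\|_2\le Ct$ and $0\le m_j-E(\xi_j\wedge t)\le h(t)\le\sqrt{mh(t)}$. Thus $T_1(t)-m_1\nu$ and $t-T_1(t)-m_2\nu$ have $L^2$ norm at most $Ct\sqrt{h(t)}$. So does their sum $t-m\nu$, and both variance bounds follow.

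For $y\ge1$, \eqref{e:var} follows from \eqref{e:ht}. For $y\le1$, use in addition \eqref{e:basic} and the monotonicity of $th(t)$.
\end{proof}

\begin{lemma}\label{l:max}
For every $p$,
\begin{equation}\label{e:Mmax}
\Big\|\sup_{t\le KR}|M_i(t)-Nt/m|\Big\|_p\le CK\delta R,\qquad
\big\|\sqrt N\,|\tilde T|_{KR}\big\|_p\le CK^{1-\beta/2}\delta R .
\end{equation}
For every $\epsilon,r>0$ there is $\delta_0$ such that, for $\delta\ge\delta_0$,
\begin{equation}\label{e:Ttail}
P\big(|\hat T|_{KR}>\epsilon K\delta R\big)\le CK^{-r}.
\end{equation}
For $r=\beta/2$ no restriction on $\delta$ is needed.
\end{lemma}

\begin{proof}
By \eqref{e:count}, $\|\max_nM_{i,n}(t)\|_p\le C(t+\log N)$. For $\delta/N\le y\le1$, \eqref{e:basic} gives $\delta R\sqrt y\ge c\sqrt{\delta R}\ge c'N^{1/4}$. For such $y$, (T2) and \eqref{e:var} therefore yield
\[
\|M_i(yR)-NyR/m\|_p\le C(\delta R\sqrt y+yR+\log N)\le C\delta R\sqrt y .
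\]
Apply (T1) on a dyadic grid with mesh in $[\delta/N,2\delta/N]$. Since $M_i$ is monotone, the points between grid points add at most $C\delta R$. This proves the first bound for $K=1$, and stationarity of the increments extends it to all $K$.

In the same way $\|\hat T(yR)\|_4\le C\delta R\sqrt y$ for all $y\le1$, so $\|\,|\hat T|_R\|_4\le C\delta R$. The largest oscillation of $\hat T$ over $K$ blocks of length $R$ thus has mean at most $CK^{1/4}\delta R$. To the endpoints of the blocks we apply (T1) with $p=2$ and $a=1-\beta/2>1/2$. This gives
\[
E|\hat T|_{KR}\le CK^{1-\beta/2}\delta R ,
\]
and hence \eqref{e:Ttail} for $r=\beta/2$. For the Gaussian process the same argument works in every $L^p$.

Now let $\mathcal M=\max_{n\le N}|\sum_{l\le n}(T_l-ET_l)|_{KR}$. The summands are independent and have norm at most $KR$. The Hoffmann-J\o rgensen inequality \cite[Proposition 6.7]{LT} therefore gives $P(\mathcal M>4y)\le P(\mathcal M>y)^2$ for $y\ge KR$. Doob's inequality gives $P(\mathcal M>y)\le E|\hat T|_{KR}/y$. If $\delta\ge4^j/\epsilon$, we may start from $y=4^{-j}\epsilon K\delta R$ and iterate $j$ times. This proves \eqref{e:Ttail} with $r=2^j\beta/2$.
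\end{proof}

We build the sources as follows. Let $\omega_n\in\{0,1\}\times(0,\infty)$ consist of $W_n(0)$ and the residual length of the period in progress at time $0$. Take two independent i.i.d.\ sequences $(\xi_{i,k})_{k\ge1}$ with laws $F_i$, $i=1,2$. Whenever any source begins a period of type $i$, it takes the next unused $\xi_{i,k}$ as its length, ties being broken by the index of the source. Let $u_{i,k}$ be the time at which $\xi_{i,k}$ is taken.

List all periods in the order in which they begin. The type and starting time of each period are determined by the $\omega_n$ and the earlier lengths. Given these data, its length has law $F_i$. We call the filtration generated in this order {\em chronological}. Define
\begin{gather*}
f_{1,t}(w,x)=w\big(x\wedge t-E(\xi_1\wedge t)\big),\qquad f_{2,t}(w,x)=(1-w)(x\wedge t),\\
g_{i,t}(u,x)=(u+x)\wedge t-E[(u+\xi_i)\wedge t],\\
Y_i^0(t)=\sum_{n=1}^N\big(f_{i,t}(\omega_n)-Ef_{i,t}(\omega_n)\big),\qquad
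Y_i(t)=Y_i^0(t)+\sum_kg_{i,t}(u_{i,k},\xi_{i,k}).
\end{gather*}
Note that $g_{i,t}(u,\cdot)=0$ for $u\ge t$.

\begin{lemma}\label{l:lin}
There are deterministic signed measures $\nu_1,\nu_2$ on $[0,\infty)$ with $|\nu_i|([0,KR])\le CK$ such that $\hat T=\nu_1*Y_1-\nu_2*Y_2$.
\end{lemma}

\begin{proof}
Let $P_i(t)$ be the number of sources whose initial period has type $i$ and lasts beyond $t$. Put
\[
\mathcal E_i(t)=P_i(t)-EP_i(t)+\sum_{k:u_{i,k}\le t}\big(1\{u_{i,k}+\xi_{i,k}>t\}-\bar F_i(t-u_{i,k})\big).
\]
This process has mean zero. With $a_i=\iota-F_i$, the number of sources in a period of type $i$ equals $\mathcal E_i+EP_i+a_i*M_i$. Writing $\hat W=W^N-\gamma N$ and $\hat M_i=M_i-EM_i$, we obtain
\[
\hat W=\mathcal E_1+a_1*\hat M_1,\qquad-\hat W=\mathcal E_2+a_2*\hat M_2,\qquad\hat M_1-\hat M_2=\hat W-\hat W(0).
\]
Convolve the first identity with $a_2$ and the second with $a_1$, and subtract. With $F=F_1*F_2$ we have $a_1+a_2-a_1*a_2=\iota-F$, so
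\[
(\iota-F)*\hat W=a_2*\big(\mathcal E_1-\hat W(0)\bar F_1\big)-a_1*\mathcal E_2 .
\]
The integrals over $[0,t]$ of $\mathcal E_1-\hat W(0)\bar F_1$ and of $\mathcal E_2$ are $Y_1(t)$ and $Y_2(t)$. The representation thus holds with $\nu_i=a_{3-i}*\sum_{k\ge0}F^{*k}$. If $R=1$, the bound on $\nu_i$ follows from the linear growth of the renewal function.

Otherwise the singular part $F_s$ of $F$ has mass less than one, and we show that $\nu_i$ is finite. The measure $\varrho=\iota-F+\bar F(x)dx$ has Laplace transform $(1+z)(1-\int e^{-zx}F(dx))/z$. This equals $m$ at $0$ and has no zero in $\operatorname{Re}z\ge0$. The measure $\iota-F_s$ has a finite convolution inverse, so $\varrho=(\iota-F_s)*(\iota+k(x)dx)$ with $k\in L^1(0,\infty)$. The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that $\iota+k(x)dx$ has an inverse of the same form when its transform has no zero in $\operatorname{Re}z\ge0$. Hence $\varrho$ has a finite inverse. Comparing transforms gives $\nu_i=\varrho^{-1}*(a_{3-i}+\bar F_{3-i}(x)dx)$, which is finite.
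\end{proof}

Let $(u^*_{i,k})_{k\ge1}$, $i=1,2$, be the points of two Poisson processes of rate $N/m$, independent of each other and of everything above. Put
\[
Y_i^*(t)=Y_i^0(t)+\sum_kg_{i,t}(u^*_{i,k},\xi_{i,k}).
\]

\begin{lemma}\label{l:replace}
The pairs $(Y_1,Y_2)$ and $(Y_1^*,Y_2^*)$ have the same covariance, and $\|\,|Y_i-Y_i^*|_{KR}\|_p\le CK^2R$.
\end{lemma}

\begin{proof}
Add the Poisson points to the initial $\sigma$-field of the chronological filtration. In both pairs, the terms involving $g_{i,t}$ are martingale differences. So the sums for $i=1$ and $i=2$ are uncorrelated with each other and with $(Y^0_1,Y^0_2)$. Since $EM_i(t)=Nt/m$, the $i$th sum has covariance $(N/m)\iint g_{i,t}g_{i,t'}\,du\,F_i(dx)$ in both pairs. This proves the first assertion.

Drop the index $i$, and let $M^*$ count the points $u_k^*$. Put
\[
D=1+\sup_{t\le KR}\max\big(|M(t)-Nt/m|,\ |M^*(t)-Nt/m|\big).
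\]
By \eqref{e:Mmax} and \eqref{e:basic}, $\|D\|_p\le CK\delta R$. Let $I_k$ be the open interval between $u_k\wedge KR$ and $u_k^*\wedge KR$. If $u\in I_k$, then $M(u)\wedge M^*(u)<k\le M(u)\vee M^*(u)$. It follows that each $u$ belongs to at most $2D$ of the intervals. It also follows that $|k-Nu/m|\le D$ on $I_k$, so $|I_k|\le2mD/N$.

Differentiating $g_t$ in $u$, we get for $t\le KR$
\[
\Delta(t):=Y(t)-Y^*(t)=\sum_k\pm\int_{I_k}\chi_k(t-u)\,du,\qquad\chi_k(y)=1\{\xi_k<y\}-P(\xi_k<y).
\]
The signs and the intervals are predictable, and $\int\Var\chi_k(y)\,dy\le m$. By the Cauchy--Schwarz inequality, the conditional variances sum to at most $(2mD/N)(2D)m$. Each term is at most $2mD/N$ in absolute value. Hence (T2) gives $\|\Delta(t)\|_p\le C\|D\|_p/\sqrt N$.

For an increment of length $\eta$ we have $\int\Var(\chi_k(y+\eta)-\chi_k(y))\,dy\le\eta$, and each term is at most $|I_k|\wedge\eta\le\sqrt{|I_k|\eta}$. The same argument gives
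\[
\|\Delta(t+\eta)-\Delta(t)\|_p\le C\sqrt\eta\,\|D\|_p/\sqrt N .
\]
Cover $[0,KR]$ by at most $2KR$ subintervals of unit length, apply (T1) on each, and add the $p$th powers. We obtain
\[
\big\|\,|\Delta|_{KR}\big\|_p\le C(KR)^{1/p}K\delta R/\sqrt N\le CK^2R^{1+1/p-\beta/2}
\]
by \eqref{e:ht}. It remains to take $p\ge2/\beta$.
\end{proof}

\begin{lemma}\label{l:haar}
There is a continuous centered Gaussian pair $(\tilde Y_1,\tilde Y_2)$ with the covariance of $(Y_1^*,Y_2^*)$ such that $\|\,|Y_i^*-\tilde Y_i|_{KR}\|_p\le C_pK^3R$ for all $K$ and $p$.
\end{lemma}

\begin{proof}
All constants in this proof depend on $p$ only, so we may rescale time and assume $R=1$. For each $i$, the points $(u^*_{i,k},\xi_{i,k})$ form a Poisson random measure. Its restrictions to the strips $[l,l+1)\times(0,\infty)$ are independent. We couple the strips and the sample $(\omega_n)$ independently of one another.

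Fix a strip $I_0\times(0,\infty)$ and drop the index $i$. Let $\Pi$ be the Poisson measure on the strip. Its intensity $\Lambda$ is a multiple of $du\,F(dx)$, and its contribution to $Y^*(t)$ is $(\Pi-\Lambda)(g_t)$.

{\em Step 1: the expansion.} The intervals $I$ of level $a\ge0$ are the dyadic subintervals of $I_0$ of length $2^{-a}$. The intervals $J$ of level $j\ge0$ are the preimages, under $x\mapsto x/(1+x)$, of the dyadic subintervals of $[0,1)$ of length $2^{-j}$. Thus
\begin{equation}\label{e:J}
|J\cap[0,K]|\le4K^22^{-j}.
\end{equation}
Denote the left and right children by $I',I''$ and $J',J''$. Put $r_J=F(J')/F(J)$ and
\[
\phi_I=1_{I'}-\tfrac121_I,\qquad\psi_J=1_{J'}-r_J1_J,\qquad\phi_*=1_{I_0}.
\]
We omit $J$ if one of its children has $F$-measure zero. The products $\phi_I\otimes\psi_J$, including those with $I=*$, are an orthogonal basis for the functions in $L^2(\Lambda)$ that are centered in $x$ for each $u$. Hence
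\[
g_t=\sum_{I,J}c_{IJ}(t)\,\phi_I\otimes\psi_J .
\]
Here $c_{*J}$ is the difference of the $\Lambda$-averages of $g_t$ over $I_0\times J'$ and $I_0\times J''$. For $I\ne*$, $c_{IJ}$ is the mixed difference of its averages over the four children of $I\times J$.

{\em Step 2: the coupling.} Let $Z_{*J}$ be the normal score of $\Pi(I_0\times J')$ with respect to its binomial conditional law given $\Pi(I_0\times J)$. For $I\neq*$, put
\[
k=\Pi(I\times J),\qquad k_1=\Pi(I'\times J),\qquad k_2=\Pi(I\times J').
\]
Let $Z_{IJ}$ be the normal score of $\Pi(I'\times J')$ with respect to its hypergeometric conditional law given $(k,k_1,k_2)$. Each score uses its own uniform variable.

We claim that all these scores are independent. Order the levels lexicographically in $(a,j)$, with $*$ preceding $a=0$. Given the counts of the sets $I_0\times J$ of one level, the counts of their left children are independent binomials. This settles the scores $Z_{*J}$.

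For level $(a,j)$, condition on the $x$-coordinates of the points in each column $I\times(0,\infty)$ of level $a$. Each point then lies in the left or right half of its column according to an independent fair coin. Condition further on the counts of all rectangles of level $(a+1,j)$. These data, with the earlier uniform variables, determine all earlier scores. Given them, the variables $\Pi(I'\times J')$ of level $(a,j)$ are independent and have the hypergeometric laws above. This proves the claim.

Consequently the series
\[
\sum_{I,J}c_{IJ}(t)\,\|\phi_I\otimes\psi_J\|_{L^2(\Lambda)}Z_{IJ}
\]
is a centered Gaussian process with the covariance of $(\Pi-\Lambda)(g_t)$. It has a continuous version because $g_t$ is Lipschitz in $t$. The coupling error is
\[
e(t)=\sum_{I,J}c_{IJ}(t)e_{IJ},\qquad e_{IJ}=\Pi(\phi_I\otimes\psi_J)-\|\phi_I\otimes\psi_J\|_{L^2(\Lambda)}Z_{IJ},
\]
with convergence in $L^2(P)$. Each $e_{IJ}$ is centered. It depends only on its uniform variable and on the restriction of $\Pi$ to $I\times J$ (to $I_0\times J$ if $I=*$). So the $e_{IJ}$ of any one level are independent.

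{\em Step 3: $\|e_{IJ}\|_p\le C_p$.} For $I=*$ this follows from \eqref{e:quant} and \eqref{e:sqrt}. Let $I\ne*$, $r=r_J$ and $\varsigma(y)=\sqrt{y(1-y)}$. Then
\[
\|\phi_I\otimes\psi_J\|_{L^2(\Lambda)}=\sqrt{Ek}\,\varsigma(\tfrac12)\varsigma(r).
\]
Given $(k,k_1,k_2)$ with $k\ge2$, the variable $\Pi(\phi_I\otimes\psi_J)$ is a translate of $\Pi(I'\times J')$. Its conditional mean and standard deviation are
\[
\frac{(k_1-k/2)(k_2-rk)}k\qquad\text{and}\qquad\frac k{\sqrt{k-1}}\,\varsigma(k_1/k)\,\varsigma(k_2/k).
\]
Given $k$, the variables $k_1,k_2$ are independent binomials with success probabilities $1/2$ and $r$. The conditional mean is therefore bounded in $L^p$. For the standard deviation, use $|k/\sqrt{k-1}-\sqrt k|\le1$, the inequality
\[
\sqrt k\,|\varsigma(k_2/k)-\varsigma(r)|\le\big|\sqrt{k_2}-\sqrt{kr}\big|+\big|\sqrt{k-k_2}-\sqrt{k(1-r)}\big| ,
\]
and its analogue for $k_1$. By \eqref{e:sqrt}, the conditional standard deviation is within $C_p$ of $\sqrt{Ek}\,\varsigma(\frac12)\varsigma(r)$ in $L^p$. Now \eqref{e:quant} gives the bound on $\{k\ge2\}$. On $\{k\le1\}$ it suffices to note that $|e_{IJ}|\le1+(1+|\sqrt k-\sqrt{Ek}|)|Z_{IJ}|$.

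{\em Step 4: summation.} Let $t,t'\in[0,K]$ and $\eta=|t-t'|\le1$. Up to a function of $u$ alone, $g_t(u,x)$ equals $(u+x)\wedge t$. For $u'<u''$ and $x'<x''$, the mixed difference of this function has absolute value $|\{u\in[u',u'']:x'<t-u\le x''\}|$. Averaging gives
\[
|c_{IJ}(t)|\le|I\cap(t-J)|\qquad(I\ne*).
\]
At level $(a,j)$ these bounds sum to at most $1$, and by \eqref{e:J} each is at most $4K^22^{-\max(a,j)}$. Also $|c_{IJ}(t)-c_{IJ}(t')|\le2\eta$. Hence
\begin{equation}\label{e:coef}
\sum_{(I,J)\text{ of level }(a,j)}|c_{IJ}(t)-c_{IJ}(t')|^2\le C\min\big(\eta,\ K^22^{-\max(a,j)}\big).
\end{equation}
The function $x\mapsto(u+x)\wedge t-(u+x)\wedge t'$ is monotone, has variation at most $\eta$, is $1$-Lipschitz, and is constant for $x\ge K$. So \eqref{e:coef} also holds for $I=*$, with $j$ in place of $\max(a,j)$. Apply (T2) within each level and the triangle inequality across levels:
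\[
\|e(t)-e(t')\|_p\le C\sum_{a,j\ge0}\eta^{1/4}K^{1/2}2^{-\max(a,j)/4}\le CK^{1/2}\eta^{1/4}.
\]
Since $e(0)=0$, (T1) gives $\|\,|e|_K\|_p\le CK^{3/2}$. Only $K$ strips contribute on $[0,K]$.

{\em Step 5: the initial sample.} Split $\{0,1\}\times(0,\infty)$ first according to $w$, and then split each half-line by the intervals $J$. The associated Haar functions are an orthogonal basis for the centered square-integrable functions of $\omega_1$. Couple the successive binomial counts with their normal scores, as for $I=*$, and use the same scores for $Y_1^0$ and $Y_2^0$. The resulting Gaussian pair has the required covariance. Listed level by level, the errors are martingale differences, and they are bounded in $L^p$ by \eqref{e:quant} and \eqref{e:sqrt}.

The coefficient of $f_{i,t}-f_{i,t'}$ for the first split is at most $2\eta$ in absolute value. On each half-line this function has the four properties used for $I=*$ in Step 4. So (T2) and (T1) give the same bound as for one strip.
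\end{proof}

\begin{lemma}\label{l:sources}
The sources can be coupled with $\tilde T$ so that, for all $K$ and $p$,
\[
\big\|\,|\hat T-\sqrt N\tilde T|_{KR}\big\|_p\le CK^4R .
\]
\end{lemma}

\begin{proof}
Put $\sqrt N\tilde T=\nu_1*\tilde Y_1-\nu_2*\tilde Y_2$. By Lemmas~\ref{l:lin}--\ref{l:haar}, this Gaussian process has the covariance of $\hat T$ and satisfies the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Let $S$ be as in (T4), independent of the arrivals. Put $S^\mu(t)=S(\mu t)$ and $X_Q=A^N-S^\mu$.

\begin{lemma}\label{l:net}
Let $X$ be $X_L$ or $X_Q$. There is a coupling of $X$ and $G^N$ for which $\Delta(K)=|X-G^N|_{KR}$ satisfies
\begin{equation}\label{e:Delta}
\begin{aligned}
&\|\Delta(K)\|_p\le CK^4(R+\log N)&&\text{in case (a)},\\
&\Delta(K)=O_P(R)+o_P((NR)^{1/q})\ \text{ for each fixed }K&&\text{in case (b)}.
\end{aligned}
\end{equation}
Moreover, for $X'=X$ and for $X'=G^N$,
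\begin{equation}\label{e:Xtail}
P\Big(\sup_{t\le KR}|X'(t)+\delta t|>K\delta R/16\Big)\le CK^{-r}.
\end{equation}
Here $r=\beta/2$ in case (b), while in case (a) any $r$ is allowed if $\delta\ge\delta_0(r)$.
\end{lemma}

\begin{proof}
Let $V=\sum_{k\le\bar A(\cdot)}v(k)$ for $X_L$, and $V=\bar A$ for $X_Q$. Then
\[
X_L(t)+\delta t=\lambda\hat T(t)+\hat V(T^N(t)),\qquad X_Q(t)+\delta t=\lambda\hat T(t)+\hat V(T^N(t))-\hat S(\mu t).
\]
We have $T^N(t)\le Nt$ and $\sqrt{KNR}\le C\delta R\sqrt K$. So \eqref{e:Xtail} follows from Lemma~\ref{l:max} and \eqref{e:Vmax}.

Take the couplings of Lemma~\ref{l:sources} and of (T4) independently. Replacing $\hat T,\hat V,\hat S$ by $\sqrt N\tilde T,B_V,B_S$ produces errors of the size allowed in \eqref{e:Delta}, since $\log(NR)\le R+\log N$.

We treat the time change by a stochastic integral, as in \cite{Kurtz}. Condition on the sources and on $\tilde T$. Then $T^N$ is deterministic, and on an enlarged space $B_V(T^N(t))=\int_0^t\sqrt{W^N}\,dB'$, where $B'$ has the law of $B_V$. This conditional law does not depend on the conditioning, so $B'$ is independent of the sources and of $\tilde T$. The martingale $B_V\circ T^N-\sqrt{\gamma N}B'$ has quadratic variation at most
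\[
C\int_0^t\frac{(W^N(u)-\gamma N)^2}N\,du ,
\]
whose $L^{p/2}$ norm is at most $Ct$. Its supremum on $[0,KR]$ therefore has $L^p$ norm at most $C\sqrt{KR}$.

Finally write $B_S(\mu t)=\sqrt\mu\,B''(t)$. Since $\sqrt\mu-\sqrt{\lambda\gamma N}\le C\delta/\sqrt N\le C$, replacing $\sqrt\mu$ by $\sqrt{\lambda\gamma N}$ costs another $C\sqrt{KR}$. The process obtained has the law \eqref{e:G}.
\end{proof}

Extend all inputs to the whole line with stationary increments. If the system starts empty at a time $t_*<0$, write
\[
\Psi X(t)=\sup_{t_*\le u\le t}\big(X(t)-X(u)\big).
\]
Then $\mu L^N=\Psi X_L$ and $Z^N=\Psi G^N$. For the queue length we use a server that never stops, a variant of the device of Borovkov employed by Iglehart and Whitt~\cite{IW}. Let $d(K)$ be the length of the longest gap of $S^\mu$ that meets $[-KR,0]$, and put
\[
\Gamma(K)=1+\sup_{-KR\le t\le0}\big(S^\mu(t+d(K))-S^\mu(t)\big).
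\]

\begin{lemma}\label{l:queue}
The bounds \eqref{e:Delta} hold with $\Gamma$ in place of $\Delta$. Moreover, $Q^N$ can be constructed jointly with $(A^N,S^\mu)$ so that the following holds a.s. If $t\in[t_*\vee(-KR),0]$ and $X_Q(t)-X_Q(u)<0$ for all $u<-KR$, then $|Q^N(t)-\Psi X_Q(t)|\le\Gamma(K)$.
\end{lemma}

\begin{proof}
Put $n=\mu KR$. The gap covering $-KR$ is size-biased, and on average $n$ further gaps begin in $[-KR,0]$. Hence
\[
P(\mu d(K)>y)\le nP(v>y)+E[v;v>y].
\]
To a point of $S^\mu$ followed by gaps $w_1/\mu,w_2/\mu,\dots$, attach the number $\sup_{k\ge0}(k-2\sum_{j\le k}w_j)$. Let $\mathcal M$ be the largest such number over the points in $[-KR,0]$ and the first point after $0$. Choose $c>0$ with $Ee^{c(1-2v)}\le1$. The maximal inequality for supermartingales gives $P(\mathcal M>y)\le(n+1)e^{-cy}$. Since $\Gamma(K)\le2+\mathcal M+2\mu d(K)$, the first assertion follows.

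Consider a second FIFO server that receives the same packets. Whenever it completes a job and finds no packet waiting, it serves a dummy job of independent size distributed as $v$. At time $t_*$ it begins a dummy job whose size has the equilibrium law of $v$. Given the arrivals, the choice between a packet and a dummy is determined by the past. So the successive job sizes after the first are i.i.d., and the completion process is a stationary renewal process independent of $A^N$. We identify it with $S^\mu$ after time $t_*$. The number of packets waiting at the second server, excluding the job in service, is then $\Psi X_Q$.

Let $a_k$ be the arrival time of packet $k$, and let $b_k,b_k'$ be the times at which it enters service in the original and the second system. Induction gives $b_k\le b_k'$, and therefore
\[
0\le\Psi X_Q(t)-(Q^N(t)-1)^+=\#\{k:b_k\le t<b_k'\}.
\]
Let the last dummy job begun by time $t$ have starting time $t_0$ and duration $d$. No dummy begins in $(t_0,t]$, so $X_Q(t)-X_Q(t_0)=\Psi X_Q(t)\ge0$. By hypothesis $t_0\ge-KR$, and hence $d\le d(K)$.

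Let $j$ be the first packet served after this dummy, so that $a_j\ge t_0$. If $b_k\le t<b'_k$, then packet $k$ is waiting at time $t$, and no further dummy precedes it. Thus
\[
b_k'=t_0+d+\frac{v(j)+\dots+v(k-1)}\mu\le d+b_k\le t+d .
\]
These $b_k'$ are distinct points of $S^\mu$ in $(t,t+d]$. There are at most $\Gamma(K)-1$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The sources, the packet stream, $S^\mu$ and the increments of $G^N$ are invariant in law under time reversal. So Lemma~\ref{l:net} provides a coupling of $X$ and $G^N$ on $(-\infty,0]$, with $[-KR,0]$ in place of $[0,KR]$. Let $s<\infty$. Shift time so that the window is $[-bR,0]$ and the system starts at $t_*=-bR-s$.

Let $\tau$ be the least power of two that is at least $2b$ and satisfies
\[
\sup_{-KR\le t\le0}|X'(t)+\delta t|\le K\delta R/16\qquad\text{for all }K\ge\tau\text{ and }X'\in\{X,G^N\}.
\]
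By \eqref{e:Xtail}, $P(\tau\ge K)\le CK^{-r}$. Let $t\in[-bR,0]$ and $u<-\tau R$. Choose $K$ with $KR/2<|u|\le KR$, so that $K\ge2\tau\ge4b$. Then
\[
X'(t)-X'(u)\le\delta R\,(K/8-K/2+b)<0 .
\]
Times before $-\tau R$ thus play no role in $\Psi X$ or $\Psi G^N$ on the window. It follows that $|\Psi X-\Psi G^N|\le2\Delta(\tau)$ there.

The increments of $I^N$ are those of $\Psi X_L-X_L$, and similarly for $\tilde I^N$. They therefore differ by at most $6\Delta(\tau)$. For the queue length we attach $Q^N$ to the coupling through its conditional law given $(A^N,S^\mu)$, and apply Lemma~\ref{l:queue}. For either pair, the error on the window is at most $\Xi(\tau)$, where $\Xi=6\Delta$ or $\Xi=2\Delta+\Gamma$. This bound does not involve $s$.

In case (a), the Cauchy--Schwarz inequality with $r=10p$ gives
\begin{equation}\label{e:sum}
\|\Xi(\tau)\|_p\le\sum_K\|\Xi(K)\|_{2p}\,P(\tau\ge K)^{1/(2p)}\le C(R+\log N)\sum_KK^{-1}.
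\end{equation}
The last sum is over powers of two and equals $2$. In case (b), $\tau$ is tight and $\Xi$ is nondecreasing, so $\Xi(\tau)=O_P(R)+o_P((NR)^{1/q})$.

It remains to treat $s=\infty$. Since $\tau<\infty$, the systems started at $-\infty$ are well defined. Each is empty at or just before some time preceding the window, and any system started empty before that time agrees with it on the window. So, for fixed $N$, the laws on the window converge in total variation as $s\to\infty$. In case (b), choose a finite $s$ for which these total variation distances are at most $1/N$. In case (a), take a weak limit of the couplings as $s\to\infty$ and apply Fatou's lemma. This is legitimate because the uniform distance is continuous on $D[0,bR]\times C[0,bR]$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gauss}}

The lower bound comes from short bursts of arrivals, as in the law of Erd\H os and R\'enyi~\cite{ER}.

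\begin{lemma}\label{l:lower}
Let $Y^N$ be $Q^N$ or $\mu L^N$. There is $c>0$ such that $\Wp_1(Y_s^N,Z_s^N)\ge c\log N$ for all large $N$ and all $s\in[0,\infty]$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. The constants $C$ below do not depend on it. Put $\eta=\epsilon N^{-1}\log N$, $n=\lfloor1/\eta\rfloor$ and $k=\lceil\epsilon^{1/3}\log N\rceil$. Consider the first $n$ consecutive intervals of length $\eta$ in the window. Call an event likely if its probability tends to one as $N\to\infty$, uniformly in the other parameters. By the total variation convergence just proved, it suffices to check likeliness for $s<\infty$.

The total ON time in these intervals has mean $\gamma Nn\eta$ and variance at most $N$, and each interval contributes at most $N\eta$. So it is likely that at least $\gamma n/4$ of them have ON time at least $\gamma N\eta/4$. Put $a=\lambda\gamma N\eta/4$. Given the sources, each such interval independently receives at least $k$ packets with probability at least $e^{-a}(a/k)^k$. This exceeds $N^{-1/2}$ for small $\epsilon$ and large $N$. Hence it is likely that some interval receives at least $k$ packets.

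Condition on the arrivals and take the first such interval. The sizes of the packets that have not entered service by its left endpoint are i.i.d. By the law of large numbers, it is likely that the work arriving in the interval is at least $k/2$, and that at most $2+2\mu\eta$ packets depart. Since $\mu\eta\le C\epsilon\log N$, it is likely, for small $\epsilon$, that $Y^N$ rises by at least $k/3$ over an interval of length $\eta$.

The increments of $G^N$ over a time $y\le1$ have variance at most $CNy$, and $\delta\eta\to0$. By (T1), Gaussian concentration and a union bound, it is likely that $G^N$ oscillates by at most $C\sqrt{N\eta\log N}=C\sqrt\epsilon\log N$ on each of the $n$ intervals. The same then holds for $Z^N$. Under any coupling, the uniform distance is therefore likely to be at least $\frac12(\epsilon^{1/3}/3-C\sqrt\epsilon)\log N$. The coefficient is positive for small $\epsilon$.
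\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
Choose $\beta\in(0,1)$ with $E\xi_i^{1+\beta}<\infty$ for $i=1,2$. Then $h(x)\le Cx^{-\beta}$. So Condition~\ref{c:ht} holds with $R=1$, $\delta=\theta\sqrt N$ and a fixed $\Theta$, for all large $N$. Apply Theorem~\ref{t:main} and Lemma~\ref{l:lower}, and divide by $\sqrt N$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:fbm}}

We have
\begin{equation}\label{e:hi}
th_i(t)=\int_0^t2x\bar F_i(x)\,dx+t\int_t^\infty\bar F_i(x)\,dx .
\end{equation}
By Karamata's theorem, $h(t)\asymp t^{1-\alpha}\ell(t)$, and hence $Nh(R)\asymp\delta^2$. Fix $\beta\in(0,\alpha-1)$. Potter's bounds show that Condition~\ref{c:ht} holds with a fixed $\Theta$ for all large $R$. In particular $N\to\infty$.

The lower bound of order $R$ is caused by the skewness of the ON time.

\begin{lemma}\label{l:skew}
In the setting of Section~\ref{s:fbm}, let $D=T_1(R)-\gamma R$. If $\bar F_1/\bar F_2$ tends to $0$ or to $\infty$, then $|ED^3|\asymp R^3h(R)$ as $R\to\infty$.
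\end{lemma}

\begin{proof}
The upper bound follows from $|D|\le R$ and Lemma~\ref{l:var}. Exchanging ON and OFF changes only the sign of $D$, so assume $\bar F_2=o(\bar F_1)$. Then $h_2=o(h)$ by \eqref{e:hi}. The source is ON throughout $[0,R]$ with probability $m^{-1}\int_R^\infty\bar F_1\ge ch(R)$. Thus $E(D^+)^3\ge cR^3h(R)$.

Fix $\epsilon\in(0,1)$ and put $n=\lceil(1+\epsilon/4)R/m\rceil$. If $D<-\epsilon R$, the OFF time in $[0,R]$ exceeds $(1-\gamma+\epsilon)R$. For large $R$ this requires one of three events.
\begin{itemize}
\item The source starts OFF with residual period longer than $\epsilon R/4$. This has probability at most $h_2(\epsilon R/4)/m$.
\item More than $n$ OFF-periods begin in $(0,R]$. By Chernoff's bound for the lower tail of a sum of $n$ cycle lengths, this probability is exponentially small in $R$.
\item The first $n$ OFF-periods begun after time $0$, each truncated at $R$, sum to more than $nm_2+\epsilon R/4$. By Chebyshev's inequality, this has probability at most $C_\epsilon h_2(R)$.
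\end{itemize}
So $P(D<-\epsilon R)=o(h(R))$, and
\[
E(D^-)^3\le\epsilon R\,ED^2+R^3P(D<-\epsilon R)\le(C\epsilon+o(1))R^3h(R).
\]
Choosing $\epsilon$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fbm}]
(a) We have $R/d_R=\theta/\delta\to0$, and $\sqrt{NR}\le Cd_R$ by \eqref{e:basic}. The errors in Theorem~\ref{t:main} are therefore $o(d_R)$, in probability or in $L^p$ respectively. It remains to compare the reflections of $G_R=G^N(R\,\cdot)/d_R$ and $G_H(t)=\lambda\pi B_H(t)-\theta t$.

By \eqref{e:tws} and $NR/d_R^2\to0$, the covariance of $G_R$ converges to that of $G_H$. The means are equal, and \eqref{e:var} gives tightness. So we may couple the processes in such a way that $G_R\to G_H$ uniformly on compact sets a.s. By \eqref{e:Mmax},
\[
\Big\|\sup_{t\le K}|G_R(t)+\theta t|\Big\|_p\le CK^{1-\beta/2}
\]
for every $p$, and by Fatou's lemma the same holds for $G_H$. Hence $\|\,|G_R-G_H|_K\|_{2p}$ tends to zero for each $K$ and is at most $CK$. Both processes also satisfy the rescaled form of \eqref{e:Xtail} for every $r$.

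The argument leading to the first inequality of \eqref{e:sum} now applies to this pair. By dominated convergence, the distance between the two reflected processes on the window tends to zero in $L^p$, uniformly in $s\in[0,\infty]$. Gluing the two couplings along the Gaussian queue proves (a).

(b) The first display follows from Theorem~\ref{t:main} and Lemma~\ref{l:lower}. For the second it remains to show that $\Wp_1(\bL_s^N,\bZ_s^N)\ge cR$.

The net input over the first $R$ time units of the window is a $3$-Lipschitz function of $\bL_s^N$: it is the increment of the first coordinate minus the value of the second. After adding $\delta R$, it is a sum of $N$ independent copies of $\zeta=\lambda D+\zeta'$, the centered work brought by one source. Given $T_1(R)$, the variable $\zeta'$ is centered compound Poisson with $j$th cumulant $\lambda T_1(R)Ev^j$ for $j\ge2$. Hence
\[
E\zeta^2\le CR^2h(R),\qquad E\zeta^4\le CR^4h(R),\qquad E\zeta^3=\lambda^3ED^3+3\lambda^2Ev^2\,ED^2+O(R).
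\]
By Lemma~\ref{l:skew}, $|E\zeta^3|\asymp R^3h(R)$.

Let $\varphi=E\exp(\mathrm i\zeta/(\delta R))$. Since $Nh(R)\asymp\delta^2$ and $\delta\to\infty$, Taylor's formula gives
\[
|1-\varphi|\le\frac CN,\qquad|\operatorname{Im}\varphi|=\frac{|E\zeta^3|}{6\delta^3R^3}+O\Big(\frac1{N\delta^2}\Big)\asymp\frac1{N\delta}.
\]
Thus $|\varphi|^N\ge c$ and $N|\arg\varphi|\asymp1/\delta$, so $|\operatorname{Im}\varphi^N|\ge c/\delta$. In other words,
\[
\Big|E\sin\frac{X_L(R)+\delta R}{\delta R}\Big|\ge\frac c\delta .
\]
The corresponding expectation for $G^N$ is zero by symmetry. Both net inputs have stationary increments, so these two values do not depend on the position of the window. The functional being averaged is Lipschitz in the path with constant $3/(\delta R)$. Therefore $\Wp_1(\bL_s^N,\bZ_s^N)\ge cR/3$.
\end{proof}

\end{document}
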